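# Sufficient Conditions for Optimality of Myopic Sensing with Two-Sided Observation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each slot a user senses $k$ of $N$ independent, identical, positively correlated two-state Markov channels. Wang, Chen, Liu and Al Agha gave conditions under which the myopic policy is optimal for regular rewards, in a model where a positive observation certifies that the channel is good. We drop that assumption and let a bad channel be observed as good with any probability $\delta<1$. For initial beliefs in $[p_{01},p_{11}]$, we prove that the myopic policy is optimal for every $N$, $k$ and horizon, provided the false alarm rate satisfies $\epsilon\le(1-\delta)\frac{p_{01}(1-p_{11})}{p_{11}(1-p_{01})}$ and the discount factor satisfies a closed-form condition. At $\delta=0$ this contains their theorem, with a strictly weaker discount condition. For throughput, the discount condition always holds. A second theorem removes the false alarm bound for two-sided errors when sufficiently many channels start at the stationary belief and at most $k$ start above it. That theorem has its own discount condition and excludes countably many values of the channel correlation.

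**Index Terms:** Restless multi-armed bandit (RMAB), myopic policy, miss detection, opportunistic spectrum access.

## I. Introduction

A user of a multi-channel system can sense only $k$ of its $N$ channels at a time, and chooses them on the basis of noisy past observations. When the channels are Markov chains, this is a restless multi-armed bandit (RMAB) problem. The myopic policy senses the $k$ channels most likely to be good. We ask when it is exactly optimal.

Wang, Chen, Liu and Al Agha [1] gave a sufficient condition for identical channels with $\lambda=p_{11}-p_{01}>0$ and initial beliefs in $[p_{01},p_{11}]$. For a regular reward with extreme slopes $\Delta_{min}$ and $\Delta_{max}$, it reads

$$
\epsilon<\kappa\triangleq\frac{p_{01}(1-p_{11})}{p_{11}(1-p_{01})},\qquad
\beta\left[(1-\epsilon)(1-p_{01})+\frac{\epsilon\lambda}{1-(1-\epsilon)\lambda}\right]\le\frac{\Delta_{min}}{\Delta_{max}}. \tag{1}
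$$

The observation in [1] is an acknowledgement, which a bad channel never produces. The errors that enter the belief update are therefore one-sided. They become two-sided if there are no acknowledgements, or if a packet can survive a bad channel. Two difficulties then arise.

- A positive observation no longer resets the belief to $p_{11}$. It may be arbitrarily weak evidence.
- After a non-myopic action, a channel observed as good may still rank below an unsensed channel. Comparing reorderings of one sensing list, as in [1], no longer covers every deviation.

We handle both through a two-channel comparison that holds wherever the sensed channel is ranked next. With $\delta$ denoting the miss detection rate, the results are as follows.

- **Theorem 1** allows every $\delta<1$, every $N$ and $k$, and all initial beliefs in $[p_{01},p_{11}]$. It requires $\epsilon\le(1-\delta)\kappa$ and a closed-form discount condition. Its case $\delta=0$ strictly contains the theorem of [1].
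- **Theorem 2** allows all $\epsilon,\delta>0$ with $\epsilon+\delta<1$, outside a countable set of $\lambda$. It requires $\beta\lambda<\Delta_{min}/\Delta_{max}$, sufficiently many channels at the stationary belief, and at most $k$ above it.

Section II sets up the model. Section III contains the two theorems and their applications, Section IV reviews earlier work, and Section V concludes. The longer proofs of lemmas are in the appendices.

## II. Problem Formulation

### A. Multi-channel Access with Two-Sided Errors

Each of $N$ independent channels is a Markov chain on $\{0\text{ (bad)},1\text{ (good)}\}$, with $0<p_{01}<p_{11}<1$. Write

$$
\lambda=p_{11}-p_{01},\qquad \theta=\frac{p_{01}}{1-\lambda},\qquad I=[p_{01},p_{11}].
$$

Here $\theta$ is the stationary probability of the good state. In each slot the user senses $k$ channels, where $1\le k<N$. Given the states, the sensed channels return independent binary observations with

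$$
\Pr(0\mid\text{good})=\epsilon,\qquad \Pr(1\mid\text{bad})=\delta,\qquad \epsilon+\delta<1.
$$

These observations are the user's only feedback. The model of [1] is the case $\delta=0$.

The *belief* $\omega_i$ is the conditional probability that channel $i$ is good. An unsensed belief $x$ becomes $\tau(x)=p_{01}+\lambda x$. A sensed channel with belief $x$ returns $1$ with probability $P_1(x)=(1-\epsilon)x+\delta(1-x)$, and $0$ with probability $P_0(x)=1-P_1(x)$. Its belief becomes, respectively,

$$
\psi_1(x)=\tau\!\left(\frac{(1-\epsilon)x}{P_1(x)}\right),\qquad
\psi_0(x)=\tau\!\left(\frac{\epsilon x}{P_0(x)}\right).
$$

Updated beliefs lie in $I$, and we assume throughout that initial beliefs do too. For $f:I\to\mathbb R$, define

$$
Sf(x)=P_1(x)f(\psi_1(x))+P_0(x)f(\psi_0(x)).
$$

An *increment* of $f$ is a difference $f(x')-f(x)$ with $x\le x'$. Its *slopes* are its difference quotients.

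**Lemma 1.** *The maps $\psi_0,\tau,\psi_1$ are nondecreasing, and $\psi_0\le\tau\le\psi_1$. If $\epsilon\le(1-\delta)\kappa$, then $\psi_0(x)\le\tau(y)$ for all $x,y\in I$.*

*Proof.* Observation $1$ raises the odds $x/(1-x)$ by a fixed factor, possibly infinite. Observation $0$ multiplies them by $\epsilon/(1-\delta)<1$. Finally, $\kappa$ is the ratio of the odds of $p_{01}$ to those of $p_{11}$. ∎

**Lemma 2.** *Every increment of $Sf$ is a convex combination of increments of $f$. The operator $S$ preserves convexity and maps the identity function to $\tau$. If $f$ has slopes in $[0,c]$, then $Sf$ has slopes in $[0,\lambda c]$.*

*Proof.* For $x\le x'$,

$$
\begin{aligned}
Sf(x')-Sf(x)={}&P_1(x)\,[f(\psi_1(x'))-f(\psi_1(x))]+P_0(x')\,[f(\psi_0(x'))-f(\psi_0(x))]\\
&+(P_1(x')-P_1(x))\,[f(\psi_1(x'))-f(\psi_0(x))].
\end{aligned}
$$

This gives the first claim. Since $P_o$ and $P_o\psi_o$ are affine, each term of $Sf$ is the perspective of $f$ composed with an affine map. This gives convexity. Bayes' rule gives $P_1\psi_1+P_0\psi_0=\tau$. For the slopes, apply the first claim to $f$ and to $cx-f(x)$. ∎

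### B. Optimal Sensing Problem and Myopic Policy

Sensing a set $\mathcal A$ at the belief vector $\Omega$ earns expected reward $F(\Omega_{\mathcal A})$. Following [1], [2], we assume that $F$ is *regular*: symmetric, nondecreasing, and affine in each argument.

Let $\Delta_{min}$ and $\Delta_{max}$ be the extreme values of $\partial F/\partial\omega_1$ on $I^k$, and put

$$
r=\Delta_{min}/\Delta_{max}.
$$

In [1] the extremes are taken over $[0,1]^k$, which can only lower this ratio. A constant reward is trivial, so we scale $F$ to have $\Delta_{max}=1$.

The objective is the expected reward over $T$ slots with discount factor $\beta\in[0,1]$. With $n$ slots remaining, the optimal value is given by $V_0=0$ and

$$
Q_n(\Omega,\mathcal A)=F(\Omega_{\mathcal A})+\beta\,\mathbb E\,V_{n-1}(\Omega^+),\qquad
V_n(\Omega)=\max_{|\mathcal A|=k}Q_n(\Omega,\mathcal A),
$$

where $\Omega^+$ is the updated vector. A *myopic action* senses $k$ channels with the largest beliefs. By symmetry, tie-breaking does not affect its value.

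## III. Analysis on Optimality of Myopic Sensing under Two-Sided Errors

We abbreviate $H=p_{11}$ and $L=p_{01}$, and set

$$
\sigma=\frac{\lambda}{1-\beta(1-p_{11}+\delta\lambda)},\qquad
\gamma=\frac{\lambda}{1-\beta\lambda(1-\epsilon)},\qquad
K=(1-\epsilon-\delta)\sigma+\epsilon\gamma .
$$

### A. Auxiliary Value Function and Its Properties

We adapt the auxiliary function of [1], [4].

**Definition 1.** The *list policy* senses the first $k$ channels of a list. Its next list consists of the channels that returned $1$, then the unsensed channels, then those that returned $0$. The order within each group is preserved. Let $W_n:I^N\to\mathbb R$ be its expected discounted reward over $n$ slots, with $W_0=0$.

**Lemma 3 (Decomposability).** *$W_n$ is affine in each coordinate.*

*Proof.* For affine $f$,

$$
\begin{aligned}
P_o(x)f(\psi_o(x))&=x\Pr(o\mid\text{good})f(H)+(1-x)\Pr(o\mid\text{bad})f(L),\\
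f(\tau(x))&=xf(H)+(1-x)f(L).
\end{aligned}\tag{2}
$$

The arrangement of the next list depends only on the observations, so the claim follows by induction. ∎

Identity (2) lets us *condition on the state* of a channel when averaging such a function. We draw its state, draw its observation if it is sensed, and replace its next belief by $H$ if it was good and by $L$ if it was bad.

**Definition 2.** A function $W$ on $I^N$, affine in each coordinate, is *ordered* if it has the following properties.

- (P1) Swapping adjacent entries so that the larger comes first does not decrease $W$.
- (P2) $W(s,L)-W(L,s)\le\sigma$ for all $s\in I^{N-1}$.
- (P3) $W(H,s,L)-W(L,s,H)\le\gamma$ for all $s\in I^{N-2}$.

Since $H$ and $L$ are the endpoints of $I$, an ordered function obeys three rules.

- (R1) Moving an entry $H$ forward, or an entry $L$ backward, does not decrease $W$.
- (R2) Moving an entry $L$ to any position changes $W$ by at most $\sigma$.
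- (R3) Two lists formed by inserting one $H$ and one $L$ into the same list differ in value by at most $\gamma$.

Indeed, (R1) follows from (P1), and it shows that the positions compared in (P2) and (P3) are the extreme ones.

*Remark.* Lemma 3 of the arXiv version of [1] asserts that $W_n$ is symmetric in its first $k$ entries. This can fail when $\epsilon>0$. For $N=3$, $k=2$ and $F(x,y)=x+y$,

$$
W_2(x,y,z)-W_2(y,x,z)=\beta\lambda\epsilon(1-\delta)(x-y).
$$

Our proofs use (P1) in place of that symmetry.

### B. Optimality for Any Miss Detection Rate

Fix a list $s$ of $N-2$ beliefs and two further channels, exactly one of which is sensed. A *placement* inserts their updated beliefs into $s$, at positions that depend only on the observation. Its *value* is the expectation of $W$ at the resulting list.

**Lemma 4.** *Let $W$ be ordered, and let the two channels have beliefs $x\ge y$. Take a placement for sensing the $y$-channel that puts the unsensed channel in the same gap of $s$ after either observation. Then some placement for sensing the $x$-channel has value lower by at most $(x-y)K$.*

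*If the given placement puts the sensed channel before the unsensed one after observation $1$, then the same placement with the two roles exchanged will do.*

**Lemma 5.** *If $\beta K\le r$, then every $W_n$ is ordered.*

The proofs are in Appendices A and B. Lemma 4 does not restrict where the sensed channel goes after a positive observation. This is why positive observations need not be reliable.

**Theorem 1.** *Let $0\le\delta<1$, and let the initial beliefs lie in $[p_{01},p_{11}]$. The myopic policy is optimal for every $N$, $k$ and $T$ if $F$ is regular,*

$$
\epsilon\le(1-\delta)\,\frac{p_{01}(1-p_{11})}{p_{11}(1-p_{01})}, \tag{3}
$$

*and*

$$
\beta\lambda\left[\frac{1-\epsilon-\delta}{1-\beta(1-p_{11}+\delta\lambda)}+\frac{\epsilon}{1-\beta\lambda(1-\epsilon)}\right]\le\frac{\Delta_{min}}{\Delta_{max}}. \tag{4}
$$

*Proof.* Condition (4) is $\beta K\le r$, so Lemma 5 applies. Let $\Omega^\downarrow$ be $\Omega$ sorted in decreasing order. We show by induction that myopic actions are optimal and that $V_n(\Omega)=W_n(\Omega^\downarrow)$. The identity is trivial for $n=0$.

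Assume it for $n-1$. By (P1), $V_{n-1}$ is the maximum of $W_{n-1}$ over all arrangements of its argument.

Suppose an action senses a channel with belief $y$ and omits one with belief $x>y$. Condition on the other $k-1$ observations, and let $s$ be the sorted list of the other $N-2$ updated beliefs. Sorting the whole updated vector defines a placement. We can break ties so that $\tau(x)$ occupies the same gap of $s$ after either observation.

By Lemma 4, sensing the $x$-channel instead lowers $\mathbb E V_{n-1}$ by at most $(x-y)K$. It raises the immediate reward by at least $(x-y)r$. Hence $Q_n$ does not decrease. Finitely many such exchanges lead to a myopic action, which is therefore optimal.

By (3) and Lemma 1, the list policy takes a sorted list to a sorted list. Its first action at $\Omega^\downarrow$ is myopic, so the induction hypothesis gives $V_n(\Omega)=W_n(\Omega^\downarrow)$. ∎

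### C. Optimality without the False Alarm Bound for Many Channels

If (3) fails, the myopic policy need not be the list policy. We use a different argument, under the following assumption.

**(NR)** No nonempty finite composition of $\psi_0$ and $\psi_1$ maps $\theta$ to $\theta$.

For fixed $\theta,\epsilon,\delta$, assumption (NR) holds for all but countably many $\lambda$. To see this, fix a composition $\Psi$. Then $(\Psi(\theta)-\theta)/\lambda$ is a rational function of $\lambda$. As $\lambda\to0$, it tends to the change that the last observation makes to the prior $\theta$, which is nonzero. It therefore has finitely many zeros.

In this subsection assume $\epsilon,\delta>0$ and (NR). Fix $\eta>0$ and put $\Lambda=1/(1-\lambda)$. Define $u_0=0$ and

$$
h_n(x)=x+\beta Su_{n-1}(x),\qquad u_n(x)=\max\{h_n(x)-h_n(\theta),0\}.
$$

Informally, $u_n(x)$ is the advantage of holding a channel with belief $x$ when stationary replacements are always available.

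**Lemma 6.** *The functions $h_n$ are convex with slopes in $[1,\Lambda]$, and $u_n-u_{n-1}$ is nondecreasing. There is $\rho>0$, depending only on $p_{01},p_{11},\epsilon,\delta,\eta$, such that $[\theta-\rho,\theta+\rho]\subseteq I$ and, on this interval, each $h_n$ has slopes in $[c_n,c_n+\eta/2]$ for some $c_n\ge1$.*

Choose an integer $J\ge1$ with

$$
E\triangleq(J^2+J+1)\Lambda\lambda^J\le\eta\rho/2. \tag{5}
$$

Let $I_j=\tau^j(I)$, an interval of length $\lambda^{j+1}$ containing $\theta$. We use two classes of belief vectors.

- A vector is *rich* if it has at least $(J-j)k$ entries in $I_j$ for each $0\le j<J$.
- A vector in $I^N$ is *admissible* if it has at least $(J-j)k+1$ entries in $I_j$ for each such $j$, and at most $k$ entries above $\theta$.

Both counting conditions survive any slot, because at most $k$ entries are sensed and unsensed entries of $I_{j-1}$ move into $I_j$. Myopic actions also preserve admissibility, because they leave unsensed only beliefs at most $\theta$. Deleting one entry of an admissible vector leaves a rich one.

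**Lemma 7.** *Suppose $\beta\lambda+\eta\le r$. Let $\Omega'\in I^{N-1}$ be rich, let $\mathcal A$ omit the first channel, and put $\phi(x)=Q_n((x,\Omega'),\mathcal A)$. Then*

$$
\phi(x)-\phi(y)\le r\,[h_n(x)-h_n(y)]
$$

*whenever $y\le x\le\theta$ or $y=\theta\le x$.*

The proofs are in Appendices C and D.

**Theorem 2.** *Let $\epsilon,\delta>0$ with $\epsilon+\delta<1$, assume (NR), and let $\eta>0$. There is an integer $J=J(p_{01},p_{11},\epsilon,\delta,\eta)$ such that, for all $N$, $k$ and $T$, the myopic policy is optimal if:*

1. *$F$ is regular;*
2. *the initial beliefs lie in $I$, at least $Jk+1$ of them equal $\theta$, and at most $k$ exceed $\theta$;*
3. *$\beta\lambda+\eta\le\Delta_{min}/\Delta_{max}$.*

*Proof.* Take $J$ from (5). The initial vector is admissible. Call an action *covering* if it senses every channel whose belief exceeds $\theta$. We prove two statements for admissible $\Omega$ by induction on $n$.

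- (a) If $\mathcal A$ is covering and $i\in\mathcal A$, then $Q_n(\Omega,\mathcal A)-rh_n(\omega_i)$ is nondecreasing as $\omega_i$ ranges over $I$.
- (b) Myopic actions maximize $Q_n(\Omega,\cdot)$.

*Proof of (a).* For $n=1$ this is the definition of $r$. For $n\ge2$, condition on the other observations, and let $\Omega'$ be the other updated beliefs. At most $k-1$ of them exceed $\theta$, and $(z,\Omega')$ is admissible for every $z\in I$.

For all $z\ge\theta$, channel $i$ and the best $k-1$ channels of $\Omega'$ form a myopic, covering action. By (a) and (b) for $n-1$, the function $V_{n-1}(z,\Omega')-ru_{n-1}(z)$ is nondecreasing on $z\ge\theta$. It is also nondecreasing on $z\le\theta$, where $u_{n-1}=0$, because Lemma 2 and induction make $V_{n-1}$ nondecreasing. Apply $S$, average over $\Omega'$, and use that $F$ has slopes at least $r$. This gives (a).

*Proof of (b).* Let $\mathcal A$ be myopic and $\mathcal B$ arbitrary. Let $\mathcal M$ be the set of channels outside $\mathcal B$ with belief above $\theta$, so that $\mathcal M\subseteq\mathcal A$. Lower these beliefs to $\theta$ one at a time, obtaining $\widetilde\Omega$. All vectors along the way are admissible. Lemma 7 and (a) give

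$$
Q_n(\Omega,\mathcal B)-Q_n(\widetilde\Omega,\mathcal B)\le r\sum_{i\in\mathcal M}u_n(\omega_i)\le Q_n(\Omega,\mathcal A)-Q_n(\widetilde\Omega,\mathcal A). \tag{6}
$$

At $\widetilde\Omega$, the action $\mathcal A$ is still myopic and $\mathcal B$ is covering. If they differ, choose $i\in\mathcal A\setminus\mathcal B$ and $j\in\mathcal B\setminus\mathcal A$. Their beliefs $x$ and $y$ satisfy $y\le x\le\theta$. Replacing $j$ by $i$ gives another covering action $\mathcal B'$.

If channel $i$ had belief $y$, then $\mathcal B$ and $\mathcal B'$ would have equal values by symmetry. Raising that belief to $x$ adds at least $r[h_n(x)-h_n(y)]$ to the value of $\mathcal B'$, by (a). It adds at most that amount to the value of $\mathcal B$, by Lemma 7. Repeating the exchange yields $Q_n(\widetilde\Omega,\mathcal B)\le Q_n(\widetilde\Omega,\mathcal A)$, and (6) gives (b).

Since myopic actions preserve admissibility, the theorem follows. ∎

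### D. Discussion

**Comparison with [1].** At $\delta=0$, condition (3) is $\epsilon\le\kappa$. Moreover,

$$
\sigma\le\frac{\lambda}{p_{11}}<1-p_{01},\qquad \gamma\le\frac{\lambda}{1-(1-\epsilon)\lambda}.
$$

Thus $K$ is strictly smaller than the bracket in (1), and Theorem 1 strictly contains the theorem of [1].

**Throughput.** Suppose that $F=a_0+a_1\sum_{i\in\mathcal A}\omega_i$ with $a_1>0$, so that $r=1$. This covers transmitting without acknowledgements on every channel sensed as good. It also covers counting acknowledged packets when a packet succeeds with probability $1-\epsilon$ in the good state and $\delta$ in the bad state.

**Corollary 1.** *For this reward and initial beliefs in $I$, condition (3) makes the myopic policy optimal for all $N,k,T$ and all $\beta\in[0,1]$.*

*Proof.* Since $K$ increases with $\beta$, it suffices to show $K<1$ at $\beta=1$. There,

$$
1-(1-\epsilon-\delta)\sigma=\frac{p_{01}+\epsilon\lambda}{p_{11}-\delta\lambda}\ge\frac{p_{01}}{p_{11}},
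$$

while

$$
\epsilon\gamma\le\frac{\kappa\lambda}{1-\lambda}
=\frac{p_{01}}{p_{11}}\cdot\frac{1-p_{11}}{1-\lambda}\cdot\frac{\lambda}{1-p_{01}}<\frac{p_{01}}{p_{11}}.\qquad∎
$$

In Gilbert's channel model [15] the good state is error-free, so $\epsilon=0$ and (3) holds automatically. For identical, positively correlated Gilbert channels with initial beliefs in $I$, the myopic policy therefore maximizes throughput whatever the loss rate in the bad state.

For throughput one may also take $\eta=1-\lambda$ in Theorem 2. The resulting $J$ is independent of $k$, $T$ and $\beta$.

**Transmitting on one sensed channel.** For $F=1-\prod_{i\in\mathcal A}[1-(1-\epsilon)\omega_i]$,

$$
r=\left(\frac{1-(1-\epsilon)p_{11}}{1-(1-\epsilon)p_{01}}\right)^{k-1}.
$$

Take $p_{11}=0.8$, $p_{01}=0.2$, $\epsilon=0.05$, $\delta=0$ and $k=2$. With this $r$, condition (1) requires $\beta<0.36$, whereas (4) holds for all $\beta\le0.44$.

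## IV. Related Work

Restless bandits were introduced by Whittle [12] and are PSPACE-hard in general [13]. For identical channels with perfect sensing, Zhao, Krishnamachari and Liu [10] identified the round-robin structure of the myopic policy. Under positive correlation, Ahmad et al. [3] proved its optimality for $k=1$, and Ahmad and Liu [4] did so for every $k$. Nonlinear rewards are treated in [2], [11].

For one-sided errors, Liu, Zhao and Krishnamachari [5] used the bound $\epsilon<\kappa$ and proved optimality for two channels. The closest work to ours is [1]. Liu, Weber and Zhang [7] also prove optimality for throughput with multiple plays, under a false alarm bound. Wang et al. [6] allow any false alarm rate, but their horizon-independent condition is $\beta\lambda\le r/(1+r)$. In all four papers a positive observation certifies the good state.

For two-sided errors, Meshram, Manjunath and Gopalan [9] study threshold policies and Whittle indices. Wang [8] proves myopic optimality for multi-state arms with one play per slot, under ordering assumptions and a condition linking the rewards, discount factor and transition matrix. We know of no earlier theorem giving exact optimality for arbitrary $\delta$ and $k$ with no restriction on $\beta\lambda$, as Corollary 1 does under (3).

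Several of our tools are borrowed. The list-based value function and the joint induction on exchange and shift inequalities come from [1], [3], [4]. The slope bound $\Lambda$ and the comparison of two actions through a tied belief vector appear in [6]. Convexity of the value function goes back to [14]. The new ingredients are Lemma 4, the estimate of $\sigma$ under miss detection, and the comparison with $u_n$.

## V. Conclusion

For identical, positively correlated channels, optimality of myopic sensing does not require reliable positive observations. Conditions (3) and (4) suffice for any miss detection rate below one and any initial beliefs in $[p_{01},p_{11}]$. Under the hypotheses of Theorem 2, the false alarm bound can be dropped as well. Our results do not cover a large false alarm rate combined with few channels or with general initial beliefs, and we do not claim that (4) is necessary.

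## Appendix A: Proof of Lemma 4

Define the new placement as follows. After observation $0$, use the given placement with the two roles exchanged. After observation $1$, use the same two positions as the given placement, with the $x$-channel in the earlier one. If the given placement has the sensed channel first after observation $1$, this too is an exchange of roles.

We name four values of $W$.

- In the positions used after observation $1$, let $A$ be the value with $H$ earlier and $L$ later, and $B$ the value with these reversed.
- In the positions used after observation $0$, let $C$ be the value with $H$ in the unsensed position and $L$ in the sensed position, and $D$ the value with these reversed.

By (R1), $A\ge B$. By (R3), $C-D\le\gamma$. In the list defining $A$, the entry $H$ lies in the same gap of $s$ as in the list defining $C$, or in an earlier gap. Hence (R1) and (R2) give $C-A\le\sigma$. Therefore

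$$
G\triangleq(1-\epsilon-\delta)A+\epsilon D-(1-\delta)C
=-(1-\epsilon-\delta)(C-A)-\epsilon(C-D)\ge-K.
$$

Condition on the two channel states. Equal states contribute equally to both placements. Unequal states give the following conditional values.

| Placement | $x$-channel good, $y$-channel bad | $x$-channel bad, $y$-channel good |
|---|---|---|
| New | $(1-\epsilon)A+\epsilon D$ | $\delta B+(1-\delta)C$ |
| Given, $y$-channel first after $1$ | $\delta B+(1-\delta)C$ | $(1-\epsilon)A+\epsilon D$ |
| Given, $x$-channel first after $1$ | $\delta A+(1-\delta)C$ | $(1-\epsilon)B+\epsilon D$ |

The two columns have probabilities $x(1-y)$ and $(1-x)y$. In the two cases, the new value minus the given value is, respectively,

$$
(x-y)[G+\delta(A-B)]\qquad\text{and}\qquad (x-y)G+(1-x)y(1-\epsilon-\delta)(A-B).
$$

Both are at least $-(x-y)K$. ∎

## Appendix B: Proof of Lemma 5

The function $W_0=0$ is ordered. Assume that $W=W_{n-1}$ is ordered. Each comparison below concerns two channels, and we condition on the observations of all other sensed channels. Let $U$, $R$ and $Z$ be the updated lists of the other channels that returned $1$, were unsensed, and returned $0$, respectively.

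**Proof of (P1).** Let the adjacent beliefs be $x\ge y$.

- *Neither is sensed.* They remain adjacent and $\tau(x)\ge\tau(y)$, so (P1) for $W$ applies.
- *Both are sensed.* The immediate rewards agree. Conditioning on the two states, the difference is $\beta(x-y)$ times the difference in $\mathbb EW$ between the state orders (good, bad) and (bad, good). Couple these so that the good channel returns the same observation in both, and likewise the bad one. If the two observations differ, the next lists coincide. If they agree, the lists differ only in an adjacent pair, $(H,L)$ against $(L,H)$. The difference is therefore nonnegative.
- *They occupy positions $k$ and $k+1$.* The list policy is a placement into $(U,R,Z)$. It puts the unsensed channel between $U$ and $R$, preceded by the sensed channel after observation $1$. By the last sentence of Lemma 4, putting $x$ first gains at least $(x-y)(r-\beta K)\ge0$.

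**Proof of (P2).** Let $a$ be the $k$-th entry of $s$. The list $(s,L)$ senses this channel, while $(L,s)$ senses the channel with belief $L$ instead. The immediate rewards differ by at most $a-p_{01}$.

Condition on the states of these two channels, and let $a',\ell'\in\{H,L\}$ be their respective next entries. Put

$$
X=W(U,a',R,\ell',Z),\quad Y=W(U,R,\ell',Z,a'),\quad M=W(\ell',U,a',R,Z).
$$

From $(s,L)$, observation $1$ leads to $X$ and observation $0$ to $Y$. From $(L,s)$, observation $1$ leads to $M$ and observation $0$ to $X$. Given the states, the difference in continuation values is

$$
\Pr(a\text{-channel returns }0)\,(Y-X)+\Pr(L\text{-channel returns }1)\,(X-M).
$$

The difference $Y-X$ comes from moving $a'$ backward, and $X-M$ from moving $\ell'$ backward. By (R1) and (R2), each is at most $0$ if the moved entry is $H$, and at most $\sigma$ if it is $L$. Averaging over the states,

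$$
W_n(s,L)-W_n(L,s)\le a-p_{01}+\beta\sigma\,[(1-a)(1-\delta)+(1-p_{01})\delta].
$$

The right side is affine in $a$. At $a=p_{01}$ it equals $\beta\sigma(1-p_{01})\le\sigma$. At $a=p_{11}$ it equals $\lambda+\beta\sigma(1-p_{11}+\delta\lambda)=\sigma$. This proves (P2).

**Proof of (P3).** The immediate rewards differ by at most $\lambda$. Conditioning on the states of the first and last channels, the continuation values differ by $\lambda$ times

$$
\begin{aligned}
&(1-\epsilon)W(H,U,R,L,Z)+\epsilon W(U,R,L,H,Z)\\
&\quad-\delta W(L,U,R,H,Z)-(1-\delta)W(U,R,H,L,Z).
\end{aligned}
$$

By (P1), the second term is at most $\epsilon W(U,R,H,L,Z)$. After this substitution and cancellation, the positive and negative weights each total $1-\epsilon$. By (R3), the expression is at most $(1-\epsilon)\gamma$. Hence

$$
W_n(H,s,L)-W_n(L,s,H)\le\lambda+\beta\lambda(1-\epsilon)\gamma=\gamma.\qquad∎
$$

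## Appendix C: Proof of Lemma 6

Convexity and the slope bounds follow by induction from Lemma 2 and $1+\beta\lambda\Lambda\le\Lambda$. In particular, $u_n$ is convex, vanishes below $\theta$, and equals $h_n-h_n(\theta)$ above $\theta$.

For $n\ge m\ge1$ we have $h_n-h_m=\beta S(u_{n-1}-u_{m-1})$. Since $u_{n-m}-u_0$ has slopes in $[0,\Lambda]$, induction shows that $h_n-h_m$ and $u_n-u_m$ have slopes in $[0,\Lambda\lambda^m]$. Thus $u_n-u_{n-1}$ is nondecreasing for every $n\ge1$.

Choose $m\ge1$ with $\Lambda\lambda^m\le\eta/2$. The term $P_o(x)f(\psi_o(x))$ is affine near $x$ whenever $f$ is affine near $\psi_o(x)$. Consequently $h_1,\dots,h_m$ are piecewise affine, and each of their breakpoints is mapped to $\theta$ by a nonempty composition of fewer than $m$ maps $\psi_0,\psi_1$.

These maps are strictly increasing because $\epsilon,\delta>0$. The possible breakpoints therefore form a finite set independent of $\beta$, which does not contain $\theta$ by (NR). Choose $\rho$ so that $[\theta-\rho,\theta+\rho]\subseteq I$ avoids this set. On that interval $h_n$ is affine for $n\le m$. For $n>m$, its slopes exceed that of $h_m$ by between $0$ and $\eta/2$. ∎

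## Appendix D: Proof of Lemma 7

By Lemma 2 and induction, $Q_n$ and $V_n$ are convex in each belief, with slopes in $[0,\Lambda]$. The inductions on $t$ below run over all $n$ and all rich $\Omega'$ simultaneously. The case $n=0$ is trivial. We write $\Omega''$ for the update of $\Omega'$, which is again rich.

**Step 1: beliefs below $\theta$.** We claim that for $z\le\theta$ and every integer $t\ge0$,

$$
V_n(\theta,\Omega')-V_n(z,\Omega')\le t\Lambda\lambda^J+\Lambda\lambda^t(\theta-z). \tag{7}
$$

For $t=0$ this is the slope bound.

For the inductive step, note that at $(\theta,\Omega')$ some action omitting the first channel is within $\Lambda\lambda^J$ of optimal. Indeed, if an optimal action senses that channel, it omits one of the at least $k$ entries of $\Omega'$ in $I_{J-1}$. Sensing that entry instead amounts to exchanging two beliefs at distance at most $\lambda^J$. Only one of them decreases, so the loss is at most $\Lambda\lambda^J$.

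Using this action at $(z,\Omega')$ as well bounds the left side of (7) by

$$
\Lambda\lambda^J+\beta\,\mathbb E\,[V_{n-1}(\theta,\Omega'')-V_{n-1}(\tau(z),\Omega'')].
$$

Since $\theta-\tau(z)=\lambda(\theta-z)$, induction proves (7). Taking $t=J$ bounds its left side by $E_1\triangleq(J+1)\Lambda\lambda^J$.

**Step 2: arbitrary beliefs.** We claim that for $x\le x'$ and $t\ge0$,

$$
V_n(x',\Omega')-V_n(x,\Omega')\le u_n(x')-u_n(x)+\Lambda\lambda^t(x'-x)+tE_1. \tag{8}
$$

Again $t=0$ follows from the slope bound. Let $t\ge1$. By induction, all increments of

$$
z\mapsto V_{n-1}(z,\Omega'')-u_{n-1}(z)-\Lambda\lambda^{t-1}z
$$

are at most $(t-1)E_1$. First suppose $x\ge\theta$, and use at both vectors an action optimal at $(x',\Omega')$.

If this action senses the first channel, Lemma 2 bounds the left side of (8) by

$$
h_n(x')-h_n(x)+\Lambda\lambda^t(x'-x)+(t-1)E_1,
$$

and $h_n(x')-h_n(x)=u_n(x')-u_n(x)$.

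If it omits the first channel, the same bound holds because

$$
u_{n-1}(\tau(x'))-u_{n-1}(\tau(x))\le u_{n-1}(x')-u_{n-1}(x)\le u_n(x')-u_n(x).
$$

The first inequality uses that $u_{n-1}$ is convex and nondecreasing, while $\tau$ shortens $[x,x']$ and moves both endpoints down. The second is Lemma 6.

For general $x\le x'$, the part of $[x,x']$ below $\theta$ adds at most $E_1$, by Step 1. This proves (8). Taking $t=J$ gives

$$
V_n(x',\Omega')-V_n(x,\Omega')\le u_n(x')-u_n(x)+E. \tag{9}
$$

**Step 3: the bound on $\phi$.** For $x\ge\theta$, convexity and Lemma 6 give $u_{n-1}(\tau(x))\le\lambda u_n(x)$. Applying (9) to the next slot and using (5),

$$
\phi(\theta)-\phi(\theta-\rho)\le\frac{\eta\rho}{2},\qquad
\phi(x)-\phi(\theta)\le\beta\lambda u_n(x)+\frac{\eta\rho}{2}\quad(x\ge\theta). \tag{10}
$$

In particular, the slope of $\phi$ between $\theta$ and $\theta+\rho$ is at most $\beta\lambda(c_n+\eta/2)+\eta/2\le rc_n$. Since $\phi$ is convex, we obtain the following four bounds.

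- Below $\theta-\rho$, the slopes of $\phi$ are at most $\eta/2\le r$, and those of $h_n$ are at least $1$.
- On $[\theta-\rho,\theta]$, the slopes of $\phi$ are at most $rc_n$, and those of $h_n$ are at least $c_n$.
- For $\theta\le x\le\theta+\rho$, we have $\phi(x)-\phi(\theta)\le rc_n(x-\theta)\le ru_n(x)$.
- For $x\ge\theta+\rho$, we have $u_n(x)\ge\rho$, so (10) gives $\phi(x)-\phi(\theta)\le(\beta\lambda+\eta/2)u_n(x)\le ru_n(x)$.

The first two prove the lemma for $y\le x\le\theta$, and the last two prove it for $y=\theta\le x$. ∎
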